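\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{bound}{Bound}[section]
\theoremstyle{definition}
\newtheorem*{condL}{Condition L}
\newtheorem*{condS}{Condition S}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf c-values for Black-Box Estimates of a Gaussian Mean:\\
Always Valid, and Asymptotically Optimal under Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
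\maketitle

\begin{abstract}
An analyst who swaps a familiar estimate for the output of a complicated algorithm would like to know whether the swap reduced the error on the dataset at hand.
The c-value of Trippe, Deshpande and Broderick answers this question given a lower confidence bound on the difference in loss.
The bounds supplied with it are derived case by case, for estimators that are affine or nearly so.

We construct a single bound for estimating a Gaussian mean in $\R^N$, with known covariance, under squared error loss.
It uses the two estimators only by refitting them on perturbed data, and it has finite-sample coverage for every mean and every pair of measurable estimators.
Suppose that the difference of the estimators happens to be Lipschitz, or to agree with a Lipschitz map outside an event of polynomially small probability, and that its squared norm and an associated Stein variance are of order $N$.
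Then the bound is asymptotically exact and lies within $O_p(\sqrt N)$ of the true difference in loss.
If the Jacobian of that map is also stable under small noise, then on average over a Gaussian neighborhood of the mean no valid bound is asymptotically tighter, not even one designed for the given pair.
The number of refits may grow arbitrarily slowly with $N$, although our constants are large.
Two refits suffice for validity and the $\sqrt N$ rate.
\end{abstract}

\noindent{\it Keywords:} Decision Theory, Normal Means, Loss Estimation, Selective Inference, Asymptotic Efficiency

\section{Introduction}\label{sec:intro}

Many estimates in current use come out of pipelines that nobody can analyze by hand.
A penalized regression may be tuned by cross-validation, thresholded, and passed through a pretrained denoiser.
Before reporting such an estimate in place of a standard one, an analyst wants evidence that it is closer to the truth.
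\citet{trippe2021} proposed that this evidence should concern the \emph{win}, the reduction in loss on the observed dataset, and they showed how to turn any lower confidence bound on the win into a measure of confidence, the c-value.

The difficulty lies in finding the bound.
The win depends on the unknown parameter, and also on the very noise to which the estimates were fitted.
\citet{trippe2021} gave an exact bound for linear shrinkage toward a subspace, an approximate bound for affine estimators, and asymptotic bounds in two nearly affine problems.
They found these bounds to be conservative, and they closed by asking for a simulation-based construction that would not need a new derivation for each problem.
One would like two things from such a construction:
\begin{enumerate}
\item Its coverage should not depend on properties of the estimators, since the analyst cannot check them.
\item When the estimators are in fact well behaved, it should be as tight as the best bound derived with full knowledge of them.
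\end{enumerate}
These aims appear to conflict.
Sharp statements about the win rest on Stein's identity, which needs global smoothness, and finitely many refits cannot certify global smoothness.
We show that, for a Gaussian mean with known covariance under squared error loss, both aims can be met at once.
The first holds in finite samples.
The second holds to first order as the dimension $N$ grows, under the regularity and scaling conditions of Section~\ref{sec:setup}.

The idea is to push the data a short distance in the direction in which the two estimates differ, and to do so by a map that preserves volume whatever the estimators are.
The Gaussian likelihood ratio of the push then contains the unknown part of the win, and it has mean one for a purely geometric reason.
Smoothness plays no part in validity.
It serves only to make the likelihood ratio asymptotically log-normal, which is what makes the bound sharp.
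Three examples indicate what is at stake.

\paragraph{Plugging in Stein's formula.}
Let $y\sim\cN(0,I_N)$, let the default estimate be $0$, and let the alternative be the vector of signs of $y$.
The alternative loses by $N$.
Its derivative vanishes almost everywhere, so Stein's unbiased risk estimate (SURE), computed by automatic differentiation, reports a win of about $0.6N$ with a standard error of order $\sqrt N$.

\paragraph{The parametric bootstrap.}
Let $y\sim\cN(\theta,I_N)$ with $\|\theta\|^2=4N$, and compare the default $y$ with the alternative $y/2$.
The win concentrates around $-N/4$.
If we simulate from the model with $\theta$ replaced by the alternative estimate, the simulated wins concentrate around $+7N/16$.
So the most direct simulation method can be confidently wrong even for linear estimators.

\paragraph{Estimates with a data-driven tuning parameter.}
An elastic net whose penalty is picked from a grid by cross-validation is a discontinuous function of the data.
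At parameter values where the choice is a close contest, a bound that ignores the selection has no guarantee.
At other values the choice is nearly certain, and we would like to pay nothing for it.
Our bound is valid in both situations and needs no indication of which one obtains.

\subsection{Organization of the article and contributions}
Section~\ref{sec:setup} sets up the problem, states the regularity conditions, and reviews related work.
Section~\ref{sec:two} introduces the volume-preserving step and obtains a bound from two refits.
That bound is valid for all measurable estimators and is within $O_p(\sqrt N)$ of the win under a Lipschitz condition (Theorem~\ref{thm:two}).
Section~\ref{sec:sharp} iterates the step to obtain our main bound, which is again valid for all measurable estimators (Theorem~\ref{thm:valid}).
Under the Lipschitz condition and a nondegenerate variance it is asymptotically exact (Theorem~\ref{thm:exact}).
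Section~\ref{sec:optimal} shows that, if the Jacobian is also stable, no valid bound is asymptotically tighter on average over a Gaussian neighborhood of the parameter (Theorem~\ref{thm:optimal}).
Section~\ref{sec:applications} checks the conditions for common estimators, and Section~\ref{sec:discussion} discusses limitations.
All proofs are in the appendices.

\section{Black-box c-values}\label{sec:setup}

We observe $y=\theta+\epsilon$ with $\epsilon\sim\cN(0,I_N)$.
The default estimator $\hat\theta$ and the alternative $\theta^*$ are Borel maps from $\R^N$ to $\R^N$ that we can evaluate at any input.
For a randomized algorithm, we fix the seed.
Write
\[
G(y):=\theta^*(y)-\hat\theta(y),\qquad
D(y):=\|\hat\theta(y)-y\|^2-\|\theta^*(y)-y\|^2,\qquad
\Omega:=\epsilon^\top G(y).
\]
A \emph{refit} is an evaluation of $G$ at a point other than $y$.
Expanding the squares shows that the win is
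\begin{equation}\label{eq:win}
W:=\|\hat\theta(y)-\theta\|^2-\|\theta^*(y)-\theta\|^2=D(y)-2\Omega .
\end{equation}
A lower bound $b(y,\alpha)$, which may use auxiliary randomness, is \emph{valid} if
\begin{equation}\label{eq:valid}
\pr_\theta[W\ge b(y,\alpha)]\ge\alpha\qquad\text{for all }\theta\in\R^N\text{ and }\alpha\in[0,1].
\end{equation}
The associated c-value is $c(y):=\inf\{\alpha\in[0,1]: b(y,\alpha)\le0\}$, where the same auxiliary draws serve for every $\alpha$.
Since $c(y)>\alpha$ forces $b(y,\alpha)>0$, validity gives the guarantee of \citet{trippe2021}, namely $\pr_\theta[W\le 0\text{ and }c(y)>\alpha]\le1-\alpha$.
By \eqref{eq:win}, our task is to bound $\Omega$ from above.

\begin{remark}[Correlated noise]
If $\epsilon\sim\cN(0,\Sigma)$ with $\Sigma$ known and positive definite, then $\Omega=(\Sigma^{-1/2}\epsilon)^\top\tilde G(\Sigma^{-1/2}y)$ with $\tilde G(x):=\Sigma^{1/2}G(\Sigma^{1/2}x)$.
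Everything below applies to the whitened data and $\tilde G$.
\end{remark}

Our statements about validity need no conditions.
Our statements about tightness concern sequences of problems indexed by $N\to\infty$, and use one or both of the following.

\begin{condL}
For a constant $L\ge1$ not depending on $N$, there is an $L$-Lipschitz map $H:\R^N\to\R^N$ with $\|H(\theta)\|\le L\sqrt N$ and $\pr_\theta[G(y)\ne H(y)]\le LN^{-1/L}$.
\end{condL}

\begin{condS}
For every sequence $\sigma_N\to0$, with $\xi\sim\cN(0,I_N)$ independent of $y$,
\[
\sup_\theta\ N^{-1}\,\E_\theta\|\nabla H(y+\sigma_N\xi)-\nabla H(y)\|_F^2\to0 .
\]
\end{condS}

Here $\nabla H$ is the Jacobian matrix and $\|\cdot\|_F$ is the Frobenius norm.
Neither $H$ nor $L$ is given to our procedures.
Let $H_\sigma(x):=\E H(x+\sigma\xi)$, and define
\begin{equation}\label{eq:V}
V:=\E_\theta\big[\|H(y)\|^2+\tr\{\nabla H(y)^2\}\big],\qquad
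V_\sigma:=\E_\theta\big[\|H_\sigma(y)\|^2+\tr\{\nabla H_\sigma(y)^2\}\big].
\end{equation}
When $G=H$, the difference of the two SUREs is $D(y)-2\dv H(y)$, and $4V$ is its mean squared error as a predictor of $W$ \citep{stein1981,bellec2021}.
We write $\Phi$ for the standard normal distribution function and $z_\alpha:=\Phi^{-1}(\alpha)$.

\subsection{Related work}

\paragraph{Inference based on Stein's identity.}
Confidence statements built on SURE go back to \citet{stein1981}, \citet{li1989} and \citet{beran1998}.
The closest results for nonlinear estimators are those of \citet{bellec2021}, who established the variance formula behind \eqref{eq:V} for weakly differentiable maps, and \citet{bellec2023}, who obtained normal approximations when the error of Stein's identity is close to a linear or quadratic function of the noise.
These results assume smoothness, and the first example above shows what can happen without it.
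\citet{zhang2005} developed information bounds for predicting sums of random variables in independent empirical Bayes models.
Theorem~\ref{thm:optimal} is in that spirit, but $W$ need not be a sum over coordinates.

\paragraph{Refitting on perturbed data.}
Monte Carlo SURE \citep{ramani2008} approximates a divergence by finite differences.
The coupled bootstrap \citep{tian2020,oliveira2024} is unbiased for the risk of an arbitrary estimator at an inflated noise level.
\citet{liu2024} showed that antithetic perturbations keep its variance bounded for smooth estimators, and connected the result to SURE for $H_\sigma$.
Our basic step uses an antithetic pair in the same way.
These methods give point estimates.
Wild refitting \citep{wainwright2025} gives high-probability upper bounds on the error under much weaker assumptions on the noise, but it requires a non-expansiveness property of the estimator.
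Stability properties of this general kind are hard to test from black-box access \citep{kim2023}.

\paragraph{Selective inference and exact Monte Carlo tests.}
Bounding $\Omega$ amounts to inference on the data-dependent contrast $\theta^\top G(y)$.
The method of \citet{lee2016} conditions on a line through the data, along which the contrast stays fixed.
We follow a curve, along which it changes.
Data fission \citep{rasines2023,leiner2025} allows arbitrary rules, but its target is an estimate computed from noisier data than $y$.
Running a chain backward and forward to get an exact $p$-value is an idea of \citet{besag1989}, and \citet{harrison2012} obtained valid $p$-values from importance weights.
\citet{romano2000} combined finite-sample validity with asymptotic efficiency for the mean of a bounded variable.
We know of no earlier bound on the win that has both properties while allowing arbitrary estimators.

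\section{Special case: a c-value from two refits}\label{sec:two}

\subsection{A step that always preserves volume}
Moving the data by $y\mapsto y+tG(y)$ changes the Gaussian log density by about $-t\Omega$, which is the quantity we want to learn.
This map distorts volume, however, and for a general $G$ it need not even be injective.
We repair it with an auxiliary vector $u\in\R^N$, which we call a \emph{probe}.
For $t\in\R$ define
\begin{equation}\label{eq:step}
\cM_t(x,u):=\Big(x+\tfrac t2(p+q),\ u+\tfrac t2(q-p)\Big),\qquad
p:=G(x+u),\quad q:=G(x-u+tp).
\end{equation}
In the coordinates $x^\pm:=x\pm u$, this map first adds $tG(x^+)$ to $x^-$, and then adds $tG$ of the new $x^-$ to $x^+$.
It is thus a composition of two shears, like the additive coupling layers of \citet{dinh2014}.
By Fubini's theorem, $\cM_t$ is a bijection of $\R^{2N}$ that preserves Lebesgue measure, \emph{for every Borel $G$}.
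Undoing the shears in reverse order shows that
\begin{equation}\label{eq:inverse}
\cM_t^{-1}=\iota\circ\cM_{-t}\circ\iota,\qquad\text{where }\iota(x,u):=(x,-u).
\end{equation}

A \emph{walk} of $m$ steps of size $t$ from $x_0$ uses independent probes $u_1,\dots,u_m\sim\cN(0,\sigma^2I_N)$ and sets $(x_j,u_j'):=\cM_t(x_{j-1},u_j)$.
We record three observable quantities,
\begin{equation}\label{eq:FRA}
F:=x_m-x_0,\qquad R:=F-mt\,G(x_0),\qquad
A:=-\frac{\|F\|^2}2-\sum_{j=1}^m\frac{\|u_j'\|^2-\|u_j\|^2}{2\sigma^2}.
\end{equation}
For a walk from $x_0=y$, the joint log density of the data and the probes changes by
\begin{equation}\label{eq:Lambda}
\Lambda:=A-\epsilon^\top F=A-mt\,\Omega-\epsilon^\top R .
\end{equation}
Because the walk preserves volume, $\E_\theta e^\Lambda=1$.

\subsection{Construction of the lower bound}
For $t<0$, Markov's inequality applied to $e^\Lambda$ bounds $\Omega$ from above in terms of $\epsilon^\top R$.
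The Cauchy--Schwarz inequality disposes of that remainder.

\begin{bound}[Two refits: arbitrary estimates]\label{bound:two}
Fix $s>0$.
Take one step from $y$ with $t=-s/\sqrt N$ and $\sigma=1/\sqrt N$, and compute $A$ and $R$ from \eqref{eq:FRA}.
With $l_\alpha:=\log\{2/(1-\alpha)\}$, set
\[
b(y,\alpha):=D(y)-\frac{2\sqrt N}{s}\Big\{l_\alpha-A+\big(\sqrt N+\sqrt{2l_\alpha}\big)\|R\|\Big\}
\]
for $\alpha<1$, and $b(y,1):=-\infty$.
\end{bound}

\begin{theorem}\label{thm:two}
Bound~\ref{bound:two} satisfies \eqref{eq:valid} for every $N$ and every pair of Borel estimators.
Under Condition L, for fixed $s$ and $\alpha\in(0,1)$, it also satisfies $W-b(y,\alpha)=O_p(\sqrt N)$.
\end{theorem}

In particular, under Condition L the c-value tends to one in probability whenever $W/\sqrt N\to\infty$ in probability.
To see why the rate is $\sqrt N$, suppose that $G$ is smooth.
Then $u'\approx u-t\nabla G(y)u$, so the change in the squared length of the probe estimates the divergence, and $\Lambda\approx-t\{\Omega-\dv G(y)\}$.
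The correction in Stein's identity thus appears automatically.

\section{A sharp bound for arbitrary estimates}\label{sec:sharp}

Bound~\ref{bound:two} loses a constant factor in three places.
Markov's inequality does not give a normal quantile, a single probe adds Monte Carlo noise, and the Cauchy--Schwarz inequality is wasteful.
A longer walk removes the first two losses, and a pilot estimate of $\theta$ removes the third.

\subsection{A \texorpdfstring{$p$}{p}-value along the orbit}
We follow the walk in both directions and ask how much of the probability mass along it lies ahead of the observed data.

\begin{lemma}\label{lem:orbit}
Let $T$ be a Borel bijection of $\R^d$ that preserves Lebesgue measure, and let $z$ have a positive density $f$.
For every integer $K\ge1$ and every $\beta\ge0$,
\[
\pr\Bigg[\frac{\sum_{k=0}^{2K}f(T^kz)}{\sum_{k=-K}^{K}f(T^kz)}\le\beta\Bigg]\le\beta .
\]
\end{lemma}

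In our application $\log\{f(T^kz)/f(z)\}$ has the form \eqref{eq:Lambda}.
Under Condition L it is close to a concave parabola in $k$, so the ratio in the lemma is close to a normal tail probability.

\subsection{A pilot estimate for the remainder}
The remainder $\epsilon^\top R$ in \eqref{eq:Lambda} is not negligible, even for linear $G$, because the walk is curved.
But $\|R\|$ is only slightly larger than $N^{-1/2}$.
It therefore suffices to know $\theta$, in a few data-dependent directions, slightly better than the trivial accuracy $\sqrt N$.

Let $\Pi(\cdot)$ be a Borel map from $\R^N$ to orthogonal projections of rank at most $r$, where $r\ge1$.
Fix an integer $M\ge1$ and $\eta\in(0,1)$, and put $\gamma^2:=\eta/(M\sqrt N)$.
Draw $i$ uniformly from $\{0,\dots,M-1\}$ and $\xi_1,\xi_2,\ldots\sim\cN(0,I_N)$, independently of each other and of $y$.
Let
\[
y_0:=y,\qquad y_j:=y_{j-1}+\gamma\xi_j,\qquad \tilde y_j:=y_{j-1}-\xi_j/\gamma .
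\]
Starting from $\mu_i:=y_i$, compute
\begin{equation}\label{eq:pilot}
\mu_{j-1}:=\mu_j+\Pi(y_j)(\tilde y_j-\mu_j),\qquad j=i,\dots,1,
\end{equation}
and call $\mu:=\mu_0$ the \emph{pilot estimate}.
This is the projection method of \citet{kaczmarz1937} applied to coupled-bootstrap pairs, run for a random number of steps as in online-to-batch conversion \citep{helmbold1995}.

\begin{lemma}\label{lem:pilot}
For every $\theta$, we have $\pr_\theta[\|\Pi(y)(\mu-\theta)\|>\rho]\le\eta$, where
\[
\rho^2:=\frac{4N}{\eta M}+\frac{8rM\sqrt N}{\eta^2}.
\]
\end{lemma}

\subsection{Construction of the lower bound}

\begin{bound}[Orbit bound: arbitrary estimates]\label{bound:orbit}
Fix positive integers $K,\ell,M$ and numbers $t,\sigma>0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item Draw independent probes for a forward walk of $2K\ell$ steps of size $t$ and a backward walk of $K\ell$ steps of size $-t$.
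For a starting point $x$ and $-K\le k\le2K$, let $A_k(x)$ and $R_k(x)$ be the quantities \eqref{eq:FRA} after $|k|\ell$ steps of the forward walk if $k>0$, or of the backward walk if $k<0$.
Set $A_0=0$ and $R_0=0$.
\item Holding the probes fixed, let $\Pi(x)$ project onto the span of the vectors $R_k(x)$.
Compute the pilot estimate $\mu$ and the radius $\rho$ with $r=3K$.
\item Put $\hat A_k:=A_k(y)-(y-\mu)^\top R_k(y)$ and $\Delta:=\rho\max_k\|R_k(y)\|$, and for $o\in\R$ define
\[
\hat p(o):=e^{2\Delta}\,\frac{\sum_{k=0}^{2K}\exp(\hat A_k-k\ell t\,o)}{\sum_{k=-K}^{K}\exp(\hat A_k-k\ell t\,o)} .
\]
\end{enumerate}
For $\alpha<1-\eta$, let $U_\alpha$ solve $\hat p(U_\alpha)=1-\alpha-\eta$ and set $b(y,\alpha):=D(y)-2U_\alpha$.
For $\alpha\ge1-\eta$, set $b(y,\alpha):=-\infty$.
\end{bound}

The function $\hat p$ decreases continuously and strictly from $\infty$ to $0$, as we check in Appendix~\ref{app:valid}.
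So $U_\alpha$ is well defined, and the c-value has the closed form
\begin{equation}\label{eq:cvalue}
c(y)=\max\{0,\ 1-\eta-\hat p(D(y)/2)\}.
\end{equation}
The computation evaluates $G$ at most $M(6K\ell+1)$ times.
Our first main result places no restriction on the estimators or on the tuning parameters.

\begin{theorem}[Validity]\label{thm:valid}
Bound~\ref{bound:orbit} satisfies \eqref{eq:valid} for every $N$, every pair of Borel estimators, and every choice of $K,\ell,M,t,\sigma$ and $\eta$.
\end{theorem}

For the asymptotic results we let $\nu=\nu_N$ be any sequence of integers with $\nu\to\infty$ and $\nu^{33}=o(\log N)$, and we take
\begin{equation}\label{eq:schedule}
K=\nu^2,\quad \ell=\nu^{10},\quad M=\nu^{19},\quad t=\frac1{\nu\ell\sqrt N},\quad\sigma=\frac{\nu^6}{\sqrt N},\quad\eta=\frac1\nu .
\end{equation}
These choices involve neither the estimators nor $\theta$.
They use at most $7\nu^{31}$ refits, a number that may diverge as slowly as we like.
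We have made no attempt to optimize the exponents.

\begin{theorem}[Asymptotic exactness]\label{thm:exact}
Use Bound~\ref{bound:orbit} with \eqref{eq:schedule}.
Suppose that Condition L holds and that $\liminf V_\sigma/N>0$.
Then there are random variables $Z^\star$, converging in distribution to $\cN(0,1)$, such that for every $\alpha\in(0,1)$
\[
\frac{W-b(y,\alpha)}{2\sqrt{V_\sigma}}=z_\alpha-Z^\star+o_p(1)
\qquad\text{and}\qquad
c(y)=\Phi\Big(\frac{W}{2\sqrt{V_\sigma}}+Z^\star\Big)+o_p(1).
\]
In particular $\pr_\theta[W\ge b(y,\alpha)]\to\alpha$.
Moreover $V_\sigma\le V+o(N)$.
If Condition S also holds, then $V_\sigma=V+o(N)$ and
\begin{equation}\label{eq:oracle}
b(y,\alpha)=D(y)-2\dv H(y)-2z_\alpha\sqrt V+o_p(\sqrt N).
\end{equation}
\end{theorem}

The right side of \eqref{eq:oracle} is the bound one would write down after being told that the estimators are regular and being handed their divergence and the variance $V$.
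Bound~\ref{bound:orbit} reproduces it without any of this information, and remains valid when the estimators are not regular.

\section{No valid bound is asymptotically tighter}\label{sec:optimal}

We now compare Bound~\ref{bound:orbit} with all competitors.
A competitor may be designed for the particular pair of estimators, may use unlimited computation, and need be valid only for that pair.
As usual in efficiency theory, we must exclude gains confined to a single parameter value.
We do so by averaging over $\pi:=\cN(\theta^0,\tau^2I_N)$, where $\theta^0\in\R^N$ is any sequence of centers and $\tau>0$ is fixed but arbitrarily small.
The competitor may know $\theta^0$ and $\tau$.
Write $\pr_\pi:=\int\pr_\theta\,d\pi(\theta)$ and $\bar V:=\int V\,d\pi$.

\begin{theorem}[Optimality]\label{thm:optimal}
Suppose that Condition L holds with $\theta^0$ and $\pr_\pi$ in place of $\theta$ and $\pr_\theta$, that $H$ satisfies Condition S, and that $\liminf N^{-1}\E_\pi\|H(y)\|^2>0$.
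Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $b'$ be any sequence of possibly randomized bounds with $\pr_\theta[W\ge b']\ge\alpha$ for all $\theta$.
Then for every $a>0$,
\[
\limsup_{N\to\infty}\ \pr_\pi\big[W-b'\le2a\sqrt{\bar V}\,\big]\le\Phi(a-z_\alpha).
\]
\item[(b)] For Bound~\ref{bound:orbit} with \eqref{eq:schedule}, this probability converges to $\Phi(a-z_\alpha)$ for every $a>0$.
\end{enumerate}
\end{theorem}

Thus one procedure is asymptotically most accurate simultaneously for all levels $\alpha$, all tolerances $a$, and all pairs of estimators and neighborhoods that meet the conditions.
For such pairs, demanding validity over all measurable estimators costs nothing to first order.

To prove part (a), we split the error of SURE under $\pr_\pi$ into a function of $y$ and a term with conditional mean zero.
Only the second term would matter to a Bayesian who believed $\pi$.
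We then tilt $\pi$ in a direction, found by approximately inverting a Gaussian smoothing operator, that shifts the two terms by opposite amounts.
A bound that is also valid under the tilted prior must pay for both.

\begin{remark}
For affine estimators, the approximate bound of \citet{trippe2021} uses an upper estimate of the same variance $V$, with the multiplier $z_{(1+\alpha)/2}$.
The optimal multiplier is $z_\alpha$, that is, $1.645$ in place of $1.96$ at $\alpha=0.95$.
This is consistent with the overcoverage that they observed.
\end{remark}

\section{Applications}\label{sec:applications}

Theorem~\ref{thm:valid} needs no checking.
Here we describe cases in which the results on tightness apply as well.

\subsection{Least squares with a convex penalty or constraint}
The fitted values of least squares with a convex penalty form a proximal map, which is $1$-Lipschitz and has a symmetric Jacobian.
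This class includes the maximum likelihood estimate, the lasso and group lasso with any design, isotonic regression, trend filtering, and nuclear norm denoising.
For any two such estimators we may take $H=G$, and symmetry gives $V_\sigma\ge\E_\theta\|H_\sigma(y)\|^2$.
Hence Bound~\ref{bound:orbit} is asymptotically exact whenever $\E_\theta\|\theta^*(y)-\hat\theta(y)\|^2$ is of order $N$.

\subsection{Estimators with a stable Jacobian}
Condition S passes from two estimators to their difference, so any two of the following may be compared.

\begin{prop}\label{prop:examples}
Each of the following maps has a bounded Lipschitz constant and satisfies Condition S, provided that the bounds mentioned do not depend on $N$.
\begin{enumerate}
\item[(a)] A composition of a bounded number of affine maps with bounded operator norms and coordinatewise functions with bounded first and second derivatives.
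This covers linear smoothers and smooth neural network denoisers of this form.
\item[(b)] The positive-part James--Stein estimator.
\item[(c)] Soft thresholding, with any fixed thresholds, in any orthonormal basis.
\item[(d)] The elastic net fit $X\hat\beta$, where $\hat\beta$ minimizes $\frac12\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\frac{\lambda_2}2\|\beta\|^2$.
Here $X$ has $O(N)$ columns with norms bounded below, $\|X\|_\op$ is bounded, $\lambda_1>0$ is arbitrary, and $\lambda_2$ is bounded away from $0$ and $\infty$.
\end{enumerate}
\end{prop}

\subsection{Data-driven tuning}
Let the default be one of these estimators, and let the alternative be selected from a family of them by an arbitrary measurable rule.
Our bounds are valid at every $\theta$, including those at which the selection is a close contest.
Wherever a single member is selected with probability $1-O(N^{-c})$ for some $c>0$, we may take $H$ to be the difference between that member and the default.
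If $\|H(\theta)\|^2=O(N)$ and $V$ is of order $N$, then \eqref{eq:oracle} shows that Bound~\ref{bound:orbit} behaves to first order as though that member had been fixed in advance.

\section{Discussion}\label{sec:discussion}

For a Gaussian mean under squared error loss, c-values do not require an analysis of the estimators being compared.
One refitting procedure is valid for all of them, and under Conditions L and S it is asymptotically as accurate as any valid procedure in the sense of Theorem~\ref{thm:optimal}.

The results have several limitations.
The schedule \eqref{eq:schedule} is a device for proving limit theorems, and its constants are far too large for practical use.
Bound~\ref{bound:two} is cheap, and Theorem~\ref{thm:valid} allows any tuning, but we have not studied finite-sample power.
The asymptotic theory concerns estimates whose squared distance from each other is of order $N$.
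For estimators whose jumps matter at the true parameter, such as hard thresholding of a dense signal, we prove validity and make no claim about tightness.
Theorem~\ref{thm:optimal} ranks bounds by their distance from the win, and does not say that thresholding our c-value is the most powerful rule for deciding the sign of the win alone.
Finally, we assume Gaussian noise with known covariance.
The step \eqref{eq:step} and Lemma~\ref{lem:orbit} do not use normality, which suggests continuous exponential families as the next case to study.

\appendix

\section{Proofs of validity}\label{app:valid}

\begin{proof}[Proof of validity in Theorem~\ref{thm:two}]
Since $\E_\theta e^\Lambda=1$, we have $\pr_\theta[\Lambda>l_\alpha]\le(1-\alpha)/2$.
Gaussian concentration gives the same bound for $\pr[\|\epsilon\|>\sqrt N+\sqrt{2l_\alpha}]$.
Outside these two events, \eqref{eq:Lambda} gives
\[
s\Omega/\sqrt N=\Lambda-A+\epsilon^\top R\le l_\alpha-A+(\sqrt N+\sqrt{2l_\alpha})\|R\| .
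\]
By \eqref{eq:win}, this is the inequality $W\ge b(y,\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We first check the shape of $\hat p$.
Give the index $k$ the weight $\exp(\hat A_k-k\ell t\,o)$.
The derivative of $\log\hat p(o)$ is $\ell t$ times the difference between the weighted means of $k$ over $[-K,K]$ and over $[0,2K]$.
It is negative, because the weighted mean over $[0,K]$ lies strictly above the first and strictly below the second.
The terms $k=2K$ and $k=-K$ give the limits $\infty$ and $0$.

Next we realize both walks as one orbit.
Let $n=3K\ell$ and $z=(y,u_1,\dots,u_n)$ with independent probes $u_j$, and let $f$ be the density of $z$.
Define
\[
T_1(x,u_1,\dots,u_n):=(x',u_2,\dots,u_n,u_1'),\qquad(x',u_1'):=\cM_t(x,u_1),
\]
and $T:=T_1^\ell$.
This is a Borel bijection that preserves Lebesgue measure.
Its first $2K$ iterates carry out the forward walk with probes $u_1,\dots,u_{2K\ell}$.
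By \eqref{eq:inverse}, the first $K$ iterates of its inverse carry out the backward walk with probes $-u_n,\dots,-u_{2K\ell+1}$.
These probes have the joint law required by Bound~\ref{bound:orbit}.
Since $f$ is unchanged by permuting the probes or changing their signs, $f(T^kz)/f(z)=e^{\Lambda_k}$ for $-K\le k\le 2K$, where by \eqref{eq:Lambda}
\begin{equation}\label{eq:Lambdak}
\Lambda_k=\hat A_k-k\ell t\,\Omega-(\mu-\theta)^\top R_k(y).
\end{equation}

Let $\mathcal E$ be the event $\|\Pi(y)(\mu-\theta)\|\le\rho$.
Lemma~\ref{lem:pilot}, applied conditionally on the probes, gives $\pr_\theta[\mathcal E]\ge1-\eta$.
On $\mathcal E$ the last term of \eqref{eq:Lambdak} is at most $\Delta$ in absolute value, so $\hat p(\Omega)$ is at least the ratio in Lemma~\ref{lem:orbit}.
For $\alpha<1-\eta$, the event $W<b(y,\alpha)$ is the event $\hat p(\Omega)<1-\alpha-\eta$.
Its probability is therefore at most $\eta+(1-\alpha-\eta)$.
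\end{proof}

\paragraph{Supporting lemmas.}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
We use a covering argument along each orbit and then integrate, as in the transference principle of \citet{calderon1968}.
Let $B$ be the set of points at which the ratio is at most $\beta$.
Fix a point $z$ and an integer $n$, and write $w_j=f(T^jz)$.
Among the indices $j\in\{1,\dots,n\}$ with $T^jz\in B$, let $j_1$ be the smallest, and let $j_{i+1}$ be the smallest exceeding $j_i+2K$.
The intervals $[j_i,j_i+2K]$ cover all such indices, and the intervals $[j_i-K,j_i+K]$ are disjoint.
Hence
\[
\sum_{j=1}^nw_j\mathbf 1_B(T^jz)\le\sum_i\sum_{k=0}^{2K}w_{j_i+k}\le\beta\sum_i\sum_{k=-K}^Kw_{j_i+k}\le\beta\sum_{j=1-K}^{n+K}w_j .
\]
Integrating the two ends against Lebesgue measure gives $n\int_Bf\le\beta(n+2K)$.
Now let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Put $h:=M\gamma^2=\eta/\sqrt N\le1$.
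Run \eqref{eq:pilot} once from the index $M$, starting at $y_M$.
Let $e_j$ be the difference between the iterate with index $j$ and $\theta$, and write $\Pi_j=\Pi(y_j)$.
Since $e_{j-1}=(I-\Pi_j)e_j+\Pi_j(\tilde y_j-\theta)$,
\begin{equation}\label{eq:pyth}
\|e_{j-1}\|^2=\|e_j\|^2-\|\Pi_je_j\|^2+\|\Pi_j(\tilde y_j-\theta)\|^2 .
\end{equation}
Each coordinate of $\tilde y_j$ has variance at most $3/\gamma^2$, and its covariance with the same coordinate of $y_j$ is $(j-1)\gamma^2\le h$.
So $\tilde y_j-\theta$ is a multiple of $y_j-\theta$ with mean squared norm at most $h^2N\le1$, plus an isotropic centered Gaussian vector independent of $y_j$.
It follows that $\E\|\Pi_j(\tilde y_j-\theta)\|^2\le1+3r/\gamma^2\le4r/\gamma^2$.
Summing \eqref{eq:pyth} and using $\E\|e_M\|^2\le2N$, we obtain
\[
\frac1M\sum_{j=1}^M\E\|\Pi_je_j\|^2\le\frac{2N}M+\frac{4r}{\gamma^2}=\frac{\eta\rho^2}2 .
\]
By Markov's inequality, the average over $j$ of $\pr[\|\Pi_je_j\|>\rho]$ is at most $\eta/2$.

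Now $\|\Pi_je_j\|$ is the same function of $(y_j,\xi_{j+1},\dots,\xi_M)$ as $\|\Pi(y)(\mu-\theta)\|$ is of $(y,\xi_1,\dots,\xi_i)$ when $i=M-j$.
The laws of these two arguments differ only in their first components, and the Kullback--Leibler divergence between them is $\frac N2\{j\gamma^2-\log(1+j\gamma^2)\}\le Nh^2/4$.
By Pinsker's inequality their total variation distance is at most $\eta/2$.
Averaging over $j$ completes the proof.
\end{proof}

\section{Proofs of tightness}\label{app:tight}

\subsection{Preliminaries and notation}
Constants $C$ depend only on $L$ and may change from line to line.
For a random vector or matrix, $\Ltwo{\cdot}$ is the root mean square of its Euclidean or Frobenius norm.
For a standard Gaussian vector $z$ and a vector field $\Psi$, put $\delta(\Psi):=z^\top\Psi(z)-\dv\Psi(z)$.
If $\Psi$ and its weak derivative are square integrable, then $\E\delta(\Psi)=0$ and
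\begin{equation}\label{eq:stein2}
\E\,\delta(\Psi)^2=\E\|\Psi\|^2+\E\tr\{(\nabla\Psi)^2\}\le\E\|\Psi\|^2+\E\|\nabla\Psi\|_F^2
\end{equation}
\citep[Theorem 2.1]{bellec2021}.
For a function of $y$ we apply $\delta$ with $z=\epsilon$ unless we say otherwise, so that $V=\E\delta(H)^2$ and $V_\sigma=\E\delta(H_\sigma)^2$.

The map $H_\sigma$ is $L$-Lipschitz and smooth, and $\nabla H_\sigma(x)=\sigma^{-1}\E[H(x+\sigma\xi)\xi^\top]$.
Applying Bessel's inequality to each row of a difference of two such matrices gives the second of the bounds
\begin{equation}\label{eq:smooth}
\|H_\sigma(x)-H(x)\|\le L\sigma\sqrt N,\qquad
\|\nabla H_\sigma(x)-\nabla H_\sigma(x')\|_F\le\frac L\sigma\|x-x'\| .
\end{equation}
Let $\Gamma_\sigma:=\|H_\sigma\|^2+\tr\{(\nabla H_\sigma)^2\}$.
Its gradient has norm at most $2L\|H_\sigma\|+2L^2\sqrt N/\sigma$.
For $\sigma\le1$ and $\|H(\theta)\|\le L\sqrt N$, the Gaussian Poincar\'e inequality therefore gives
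\begin{equation}\label{eq:conc}
\Ltwo{\Gamma_\sigma(y)-V_\sigma}\le C\sqrt N/\sigma .
\end{equation}
Finally, put $Z:=\delta(H_\sigma)/\sqrt N$ and $v:=\E Z^2=V_\sigma/N$, so that $v\le C$.

\subsection{Proofs of Theorem~\ref{thm:exact} and of the rate in Theorem~\ref{thm:two}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:replace} below, with probability tending to one both $\Omega$ and the function $\hat p$ are unchanged when $G$ is replaced by $H$.
So we may compute them with $G=H$.
By passing to subsequences, we may also assume that $v\to v_\infty\in(0,\infty)$.

Apply Lemma~\ref{lem:expansion} to the walk with index $k\ne0$.
Here $s=k/\nu$, $m\ge\nu^{10}$ and $\omega=\nu^6$, and we take $S=2\nu$.
For large $N$ this gives $\varepsilon_0\le C\nu^{-4}$.
Summing the conclusions of the lemma over the $3\nu^2$ values of $k$, we find
\[
\E\max_k\Big|\Lambda_k+\frac k\nu Z+\frac{k^2}{2\nu^2}v\Big|\le\frac C\nu,
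\qquad
\E\max_k\|R_k(y)\|^2\le\frac{C\nu^{16}}N .
\]
Since $\rho^2=4N\nu^{-18}+24\nu^{23}\sqrt N$, it follows that $\Delta\to0$ in probability.
The event $\mathcal E$ of Appendix~\ref{app:valid} has probability at least $1-1/\nu$.

Fix $w\in\R$, and put $o_w:=\Omega+\sqrt N(w-Z)$ and $g(s):=\exp(-sw-s^2v/2)$.
Since $k\ell t\sqrt N=k/\nu$, equation \eqref{eq:Lambdak} and the preceding bounds show that
$\hat A_k-k\ell t\,o_w=\log g(k/\nu)+o_p(1)$, uniformly in $k$.
The function $g$ is unimodal, with height and Gaussian tails bounded uniformly in large $N$, so its Riemann sums approximate its integrals.
Therefore
\begin{equation}\label{eq:plimit}
\hat p(o_w)=e^{o_p(1)}\,\frac{\sum_{k=0}^{2\nu^2}g(k/\nu)}{\sum_{k=-\nu^2}^{\nu^2}g(k/\nu)}
=\frac{\int_0^\infty g}{\int_{-\infty}^\infty g}+o_p(1)=\Phi(-w/\sqrt{v_\infty})+o_p(1).
\end{equation}
Take $w$ slightly above and slightly below $z_\alpha\sqrt{v_\infty}$.
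Since $\hat p$ is decreasing and $\eta\to0$, we get $U_\alpha=\Omega+\sqrt N\{z_\alpha\sqrt v-Z+o_p(1)\}$.
As $W-b(y,\alpha)=2(U_\alpha-\Omega)$, this is the first expansion in the theorem, with $Z^\star:=Z/\sqrt v$.
Monotonicity also makes the convergence of $\min\{1,\hat p(o_w)\}$ uniform in $w$.
Inserting $w=Z+W/(2\sqrt N)$, for which $o_w=D(y)/2$, into \eqref{eq:cvalue} gives the second expansion.
By \eqref{eq:smooth} and $1/\sigma=o(\sqrt N)$, Lemma~\ref{lem:clt} applies to $H_\sigma$, so $Z^\star$ converges in distribution to $\cN(0,1)$.

To compare the variances, write $y':=y+\sigma\xi$ and $\lambda^2:=1+\sigma^2$.
Gaussian integration by parts in $\xi$ gives
\[
\delta(H_\sigma)=\E\big[(y'-\theta)^\top H(y')-\lambda^2\dv H(y')\,\big|\,y\big].
\]
By Jensen's inequality and \eqref{eq:stein2},
$V_\sigma\le\lambda^2\E\|H(y')\|^2+\lambda^4\E\tr\{\nabla H(y')^2\}$.
The Lipschitz property gives $\E\|H(y')\|^2=\E\|H(y)\|^2+O(\sigma N)$.
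The trace is at most $L^2N$ in absolute value, and the total variation distance between $y'$ and $y$ is at most $\sigma^2\sqrt N\to0$.
Hence $V_\sigma\le V+o(N)$.

Under Condition S, Jensen's inequality, \eqref{eq:stein2} and \eqref{eq:smooth} give
\begin{equation}\label{eq:Sclose}
\sup_\theta\E_\theta\,\delta(H-H_\sigma)^2=o(N).
\end{equation}
So $V_\sigma=V+o(N)$ and $\sqrt NZ=\Omega-\dv H(y)+o_p(\sqrt N)$.
Substituting these in the expression for $U_\alpha$ proves \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of the rate in Theorem~\ref{thm:two}]
By \eqref{eq:Lambda},
\[
W-b(y,\alpha)=\frac{2\sqrt N}s\Big\{l_\alpha-\Lambda-\epsilon^\top R+(\sqrt N+\sqrt{2l_\alpha})\|R\|\Big\}.
\]
By Lemma~\ref{lem:replace} we may compute the right side with $G=H$.
Lemma~\ref{lem:expansion}, with $m=\omega=1$ and $S=\max(1,s)$, then gives $\Lambda=O_p(1)$ and $\|R\|=O_p(N^{-1/2})$.
\end{proof}

\paragraph{Supporting lemmas.}
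The first and third lemmas rest on the Gaussian change of variables formula for nonlinear shifts, in the manner of \citet{ramer1974}.
The second uses the integration by parts approach to normal approximation of \citet{nourdin2009}.

\begin{lemma}\label{lem:kl}
Let $\xi\sim\cN(0,I_N)$, and let $\phi:\R^N\to\R^N$ be $\kappa$-Lipschitz with $\kappa\le1/2$.
Then the Kullback--Leibler divergence of the law of $\xi+\phi(\xi)$ from that of $\xi$ is at most $\frac12\E\|\phi(\xi)\|^2+\kappa^2N$.
\end{lemma}

\begin{proof}
The map $\xi\mapsto\xi+\phi(\xi)$ is a bi-Lipschitz bijection.
By a change of variables, the divergence equals $\E[\xi^\top\phi+\frac12\|\phi\|^2-\log\det(I+\nabla\phi)]$.
Now $\E\,\xi^\top\phi=\E\tr\nabla\phi$, and $|\tr\nabla\phi-\log\det(I+\nabla\phi)|\le N\sum_{k\ge2}\kappa^k/k\le\kappa^2N$.
\end{proof}

Call a sequence of vector fields $\Psi$ on $\R^d$, with $d=O(N)$, \emph{tame} if each is smooth with bounded derivatives of all positive orders, and
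\[
\E\|\Psi(z)\|^2=O(N),\qquad\sup\|\nabla\Psi\|_\op=O(1),\qquad
\|\nabla\Psi(x)-\nabla\Psi(x')\|_F\le\kappa\|x-x'\|
\]
for some $\kappa=o(\sqrt N)$.
Fixed linear combinations of tame sequences are tame.

\begin{lemma}\label{lem:clt}
If $\Psi$ is tame and $N^{-1}\E\delta(\Psi)^2\to v_0$, then $\delta(\Psi)/\sqrt N$ converges in distribution to $\cN(0,v_0)$.
\end{lemma}

\begin{proof}
Direct differentiation gives
\begin{equation}\label{eq:carre}
\Psi^\top\nabla\delta(\Psi)=\|\Psi\|^2+\tr\{(\nabla\Psi)^2\}+\delta(\nabla\Psi\,\Psi).
\end{equation}
The sum of the first two terms has mean $\E\delta(\Psi)^2$.
By the Poincar\'e inequality, its standard deviation is $O((1+\kappa)\sqrt N)=o(N)$.
By the symmetry of second derivatives, the Jacobian of $\nabla\Psi\,\Psi$ is $(\nabla\Psi)^2$ plus the derivative of $\nabla\Psi$ in the direction $\Psi$.
Its Frobenius norm is therefore at most $O(\sqrt N)+\kappa\|\Psi\|$, and \eqref{eq:stein2} gives $\Ltwo{\delta(\nabla\Psi\,\Psi)}=o(N)$.
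So \eqref{eq:carre}, divided by $N$, converges to $v_0$ in $L^2$.
If $\chi$ is the characteristic function of $\delta(\Psi)/\sqrt N$, integration by parts yields
\[
\chi'(a)=-a\,\E\big[N^{-1}\Psi^\top\nabla\delta(\Psi)\,e^{\mathrm ia\delta(\Psi)/\sqrt N}\big]=-av_0\chi(a)+o(1),
\]
uniformly for bounded $a$.
Hence $\chi(a)\to e^{-a^2v_0/2}$.
\end{proof}

\begin{lemma}[Quadratic expansion]\label{lem:expansion}
There are $c,C>0$, depending only on $L$, with the following property.
Let $G=H$ be $L$-Lipschitz with $\|H(\theta)\|\le L\sqrt N$.
Consider a walk of $m$ steps of size $t$ from $y$, and put $s:=mt\sqrt N$ and $\omega:=\sigma\sqrt N$.
Suppose that $\sigma\le1$ and $\max(1,|s|)\le S\le c\sqrt N$.
Then
\[
\Ltwo R\le\frac{CS(S+\omega)}{\sqrt N}
\qquad\text{and}\qquad
\E\big|\Lambda+sZ+\tfrac12s^2v\big|\le C(S+\varepsilon_0)\varepsilon_0,
\]
where
\[
\varepsilon_0:=\frac S{\sqrt m}+\frac{S^2}m+\frac{S^2}\omega+\frac{S(S+\omega)}{\sqrt N}.
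\]
\end{lemma}

\begin{proof}
Let $p_j,q_j$ be the vectors in \eqref{eq:step} at step $j$, and let $d_j:=u_j'-u_j$.
The vector $z:=(\epsilon,u_1/\sigma,\dots,u_m/\sigma)$ is standard Gaussian.
Define the Lipschitz fields
\[
\Psi(z):=(F,d_1/\sigma,\dots,d_m/\sigma),\qquad\Psi_0(z):=(mtH_\sigma(y),0,\dots,0).
\]
Then $\Lambda=-z^\top\Psi-\frac12\|\Psi\|^2$ and $\delta(\Psi_0)=sZ$.
We show that $\Psi$ is close to $\Psi_0$, first in value and then in derivative.
We use throughout that $|t|\sqrt N\le S/m$ and $m|t|\le c$.

\emph{Step 1: values.}
We have $\Ltwo{H(y)}\le2L\sqrt N$ and $\Ltwo{u_j}=\omega\le\sqrt N$, and
\[
\|p_j-H(y)\|\le L(\|x_{j-1}-y\|+\|u_j\|),\qquad\|q_j-p_j\|\le L(2\|u_j\|+|t|\|p_j\|).
\]
Hence $\Ltwo{x_j-y}\le(1+C|t|)\Ltwo{x_{j-1}-y}+C|t|\sqrt N$, and by induction
\begin{equation}\label{eq:drift}
\Ltwo{x_j-y}\le CS,\qquad\Ltwo{p_j}\le C\sqrt N\qquad(j\le m).
\end{equation}
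So $p_j$ and $q_j$ are within $C(S+\omega)$ of $H(y)$ in $L^2$.
Since $R=\frac t2\sum_j\{p_j+q_j-2H(y)\}$, the bound on $\Ltwo R$ follows.
Also $\Ltwo{d_j}/\sigma\le C(S/m)(1+S/\omega)$.
Together with \eqref{eq:smooth}, these bounds give
\begin{equation}\label{eq:values}
\Ltwo{\Psi-\Psi_0}\le C\varepsilon_0,\qquad\Ltwo{\Psi_0}\le CS .
\end{equation}

\emph{Step 2: derivatives.}
Let $J$ be the Jacobian of $(y,u_1,\dots,u_m)\mapsto(F,d_1,\dots,d_m)$, and let $J_0:=\nabla\Psi_0$.
The matrices $\nabla\Psi$ and $J$ are conjugate by $\mathrm{diag}(I,\sigma I,\dots,\sigma I)$, which commutes with $J_0$.
Therefore
\begin{equation}\label{eq:similar}
\dv\Psi=\tr J,\qquad\tr\{(\nabla\Psi-\nabla\Psi_0)^2\}=\tr\{(J-J_0)^2\}\le\|J-J_0\|_F^2 .
\end{equation}
The shears preserve null sets, so almost surely $H$ is differentiable at every point where it is evaluated, and the chain rule applies.
It gives $I+J=(I+E_m)\cdots(I+E_1)$, where $I+E_j$ is the Jacobian of step $j$ and has determinant one.
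The matrix $E_j$ vanishes outside the four $N\times N$ blocks indexed by $y$ and $u_j$, and each block has operator norm at most $C|t|$.
Its $(y,y)$ block is $\frac t2(P_j+Q_j+tQ_jP_j)$, where
\[
P_j:=\nabla H(x_{j-1}+u_j),\qquad Q_j:=\nabla H(x_{j-1}-u_j+tp_j).
\]
Write $I+J_{(j)}$ for the product of the first $j$ factors, so that $J=\sum_jE_j(I+J_{(j-1)})$.
Since $\|E_j\|_F\le CS/m$, for small enough $c$ we obtain
\begin{equation}\label{eq:Jbounds}
\|J_{(j)}\|_\op\le\frac{CS}{\sqrt N}\le\frac12,\qquad\|J\|_F\le CS,\qquad\Big\|J-\sum_jE_j\Big\|_F\le\frac{CS^2}{\sqrt N}.
\end{equation}
Apart from the $(y,y)$ block, different $E_j$ occupy different blocks, which together have Frobenius norm at most $CS/\sqrt m$.
The terms $t^2Q_jP_j$ contribute at most $CS^2/\sqrt N$.
It remains to compare $\frac t2\sum_j(P_j+Q_j)$ with $mt\nabla H_\sigma(y)$.

Let $\E_j$ denote expectation given $y,u_1,\dots,u_{j-1}$.
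By the orthogonality of martingale differences, replacing $P_j+Q_j$ by $\E_j[P_j+Q_j]$ changes the sum by at most $C|t|\sqrt{mN}\le CS/\sqrt m$ in $L^2$.
Write $x=x_{j-1}$.
Then $\E_jP_j=\nabla H_\sigma(x)$.
With $\xi=-u_j/\sigma$, the argument of $\nabla H$ in $Q_j$ is
\[
x+tH(x)+\sigma\{\xi+\phi(\xi)\},\qquad\phi(\xi):=\frac t\sigma\{H(x-\sigma\xi)-H(x)\}.
\]
The map $\phi$ is $L|t|$-Lipschitz and $\phi(0)=0$.
By Lemma~\ref{lem:kl} and Pinsker's inequality, $\xi+\phi(\xi)$ is within $C|t|\sqrt N\le CS/m$ of $\xi$ in total variation.
Since $\|\nabla H\|_F\le L\sqrt N$,
\[
\|\E_jQ_j-\nabla H_\sigma(x+tH(x))\|_F\le CS\sqrt N/m .
\]
By \eqref{eq:smooth} and \eqref{eq:drift}, both $\nabla H_\sigma(x)$ and $\nabla H_\sigma(x+tH(x))$ are within $CS/\sigma$ of $\nabla H_\sigma(y)$ in $L^2$.
Multiplying the last two errors by $m|t|\le S/\sqrt N$ gives $CS^2/m$ and $CS^2/\omega$.
Altogether,
\begin{equation}\label{eq:derivs}
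\Ltwo{J-J_0}\le C\varepsilon_0,\qquad\|J_0\|_F\le CS .
\end{equation}

\emph{Step 3: the determinant.}
Expanding $0=\log\det(I+J)$ in a power series and using \eqref{eq:Jbounds} gives
\[
\big|\tr J-\tfrac12\tr(J^2)\big|\le\|J\|_\op\|J\|_F^2\le CS^3/\sqrt N\le CS\varepsilon_0 .
\]
Since $z^\top\Psi=\delta(\Psi)+\tr J$, it follows that $\Lambda$ is within $CS\varepsilon_0$ of
\[
-\delta(\Psi)-\tfrac12\{\|\Psi\|^2+\tr(J^2)\}.
\]
The equality in \eqref{eq:stein2}, with \eqref{eq:values}, \eqref{eq:similar} and \eqref{eq:derivs}, gives $\Ltwo{\delta(\Psi)-sZ}\le C\varepsilon_0$.
By \eqref{eq:values} and \eqref{eq:derivs}, the term in braces is within $C(S+\varepsilon_0)\varepsilon_0$ in $L^1$ of
$\|\Psi_0\|^2+\tr(J_0^2)=s^2\Gamma_\sigma(y)/N$.
By \eqref{eq:conc}, this last quantity is within $CS^2/\omega$ of $s^2v$ in $L^2$.
\end{proof}

\begin{lemma}\label{lem:replace}
Assume Condition L.
Run Bound~\ref{bound:two} with fixed $s$, or Bound~\ref{bound:orbit} with \eqref{eq:schedule}, using $H$ in place of $G$.
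With probability tending to one, $G=H$ at every point that is queried.
On this event the run that uses $G$ and the same random draws is identical.
\end{lemma}

\begin{proof}
Take $S=\max(1,s)$ in the first case and $S=2\nu$ in the second.
Every query belongs to a walk from some $y_i$ with $i<M$, where only $y_0=y$ occurs in the first case.
It has the form $y_i+u+\psi$.
Here either $u=\psi=0$, or $u=\pm u_j$ and $\psi$ is $x_{j-1}-y_i$ or $x_{j-1}-y_i+tp_j$.
Given the earlier probes, $\psi$ is a $CS/\sqrt N$-Lipschitz function of $(y_i,u)$, by \eqref{eq:Jbounds}.
The proof of \eqref{eq:drift} applies to a walk from $y_i$ and gives $\Ltwo\psi\le CS$.

Write $y_i+u=\theta+\lambda\xi$ with $\xi\sim\cN(0,I_N)$.
For large $N$ we have $0\le\lambda-1\le2/\sqrt N$.
The pair $(y_i,u)$ is a linear function of $\xi$, with operator norm at most $2$, plus a residual independent of $\xi$.
Condition on the residual and on the earlier probes.
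The query is then $\theta+\xi+\phi(\xi)$, where $\phi=(\lambda-1)\xi+\psi$ is $CS/\sqrt N$-Lipschitz.
By Lemma~\ref{lem:kl} and the convexity of the divergence, the law $Q$ of the query satisfies $\mathrm{KL}(Q\,\|\,\cN(\theta,I_N))\le CS^2$.

Let $B=\{G\ne H\}$.
The data processing inequality gives $Q(B)\log(1/\pr_\theta[y\in B])\le CS^2+\log2$, and so $Q(B)\le CS^2/\log N$ for large $N$.
A union bound over the three queries of the first case, or the at most $7\nu^{31}$ queries of the second, proves the first claim.
The second follows by induction on the queries.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

In this appendix constants may also depend on $\tau$.
Put $\lambda:=\sqrt{1+\tau^2}$ and $r:=\tau/\lambda\in(0,1)$.
Under $\pr_\pi$ we can write, with independent standard Gaussian vectors $x$ and $w$,
\[
y=\theta^0+\lambda x,\qquad\epsilon=x/\lambda+rw,\qquad\theta=\theta^0+\tau\zeta,\qquad\zeta:=rx-w/\lambda .
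\]
Let $h(x):=H(\theta^0+\lambda x)$.
Then
\begin{equation}\label{eq:split}
\frac{\epsilon^\top H(y)-\dv H(y)}{\sqrt N}=Z_1+Z_2,\qquad
Z_1:=\frac{x^\top h(x)-\dv h(x)}{\lambda\sqrt N},\quad Z_2:=\frac{r\,w^\top h(x)}{\sqrt N}.
\end{equation}
Here $Z_1$ is a function of $y$, while $\E[Z_2\mid y]=0$ and $\E[Z_1+Z_2\mid\theta]=0$.
So $\bar V/N=\E Z_1^2+\E Z_2^2$, and $\E Z_2^2=r^2\E_\pi\|H(y)\|^2/N$ is bounded away from zero.
Hence $\bar V$ is of order $N$.

\begin{proof}[Proof of part (a)]
Pass to a subsequence along which the limit superior is attained, $\E Z_1^2\to v_1$, and $\E Z_2^2\to v_2>0$.
Put $\bar v:=v_1+v_2$ and fix $\varepsilon\in(0,1)$.
Lemma~\ref{lem:score} below provides a tame field $g$ such that the function of $\theta$
\[
f:=N^{-1/2}\{\zeta^\top g(\zeta)-\dv g(\zeta)\}
\]
and its conditional mean $\bar f:=\E[f\mid y]$ satisfy $\Ltwo{\bar f-Z_1}\le\varepsilon$ for large $N$.

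\emph{Step 1: a conditional central limit theorem.}
Let $f'$ and $Z_2'$ be obtained from $f$ and $Z_2$ by replacing $w$ with an independent copy $w'$.
Up to an error that vanishes in $L^2$, each of $f,f',\bar f,Z_2,Z_2'$ equals $\delta(\Psi)/\sqrt N$ for a tame field $\Psi$ in the variables $(x,w,w')$.
For $f$ the field is $(rg(\zeta),-g(\zeta)/\lambda,0)$.
For $Z_2$ it is $(0,rH_\sigma(y),0)$ with $\sigma=N^{-1/4}$, by \eqref{eq:smooth}.
For $\bar f$ it is given by Lemma~\ref{lem:score}, and $f'$ and $Z_2'$ are handled symmetrically.
Pass to a further subsequence along which all covariances among these variables and $Z_1$ converge.
By Lemma~\ref{lem:clt} and the Cram\'er--Wold device,
\[
\bar f,\qquad(f-\bar f,Z_2),\qquad(f'-\bar f,Z_2')
\]
converge jointly to centered Gaussian limits $T$, $(B_1,B_2)$ and $(B_1',B_2')$ with the limiting covariances.
The last two groups are independent and centered given $y$.
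So the three groups are uncorrelated, and their limits are independent.
For a bounded continuous $\psi$ with $\E\psi(B_1,B_2)=0$, it follows that
\begin{equation}\label{eq:replica}
\E\Big[\E\{\psi(f-\bar f,Z_2)\mid y\}^2\Big]=\E\big[\psi(f-\bar f,Z_2)\,\psi(f'-\bar f,Z_2')\big]\to0 .
\end{equation}

\emph{Step 2: the limiting problem.}
Define
\[
Y:=N^{-1/2}\{(D(y)-b')/2-\dv H(y)\}-Z_1 .
\]
This variable takes values in $[-\infty,\infty]$ and depends only on $y$ and the randomization of $b'$.
By \eqref{eq:split}, $W-b'=2\sqrt N(Y-Z_2)$ on the event $G(y)=H(y)$, whose probability tends to one.
Along a further subsequence, $(\bar f,Y)$ converges in distribution to some $(T,Y_\infty)$.
By \eqref{eq:replica} this convergence holds jointly with that of $(f-\bar f,Z_2)$, and $(B_1,B_2)$ is independent of $(T,Y_\infty)$.
Since $B_2$ has a density, the probability that we wish to bound converges to
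\[
\pr[B_2+a\sqrt{\bar v}>Y_\infty].
\]

Let $\varphi\ge0$ be bounded and continuous.
Because $f$ is a function of $\theta$ and $b'$ is valid at every $\theta$, we have $\E[\varphi(f)\mathbf 1\{W<b'\}]\le(1-\alpha)\E\varphi(f)$.
In the limit,
\begin{equation}\label{eq:size}
\E[\varphi(T+B_1)\mathbf 1\{B_2>Y_\infty\}]\le(1-\alpha)\,\E\varphi(T+B_1).
\end{equation}
By monotone convergence this also holds for $\varphi(u)=e^{-\beta u}$, where $\beta:=a/\sqrt{\bar v}$.

\emph{Step 3: the Neyman--Pearson lemma.}
Let $v_T:=\E T^2$ and $c_1:=\lim\E[\bar fZ_1]$.
Both equal $v_1+O(\varepsilon)$.
Since $\E[f(Z_1+Z_2)]=0$, we have $\E[B_1B_2]=\lim\E[fZ_2]=-c_1$.

The conditional law of $Y_\infty$ given $T$ makes $\{B_2>Y_\infty\}$ a randomized test based on $(T,B_2)$.
Tilting by $e^{-\beta(T+B_1)}$ leaves this conditional law unchanged and keeps $B_2$ independent of $(T,Y_\infty)$.
So \eqref{eq:size} says that the test rejects with probability at most $1-\alpha$ when
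\[
(T,B_2)\sim\cN(-\beta v_T,v_T)\otimes\cN(\beta c_1,v_2).
\]
The probability that we wish to bound is its rejection probability when
\[
(T,B_2)\sim\cN(0,v_T)\otimes\cN(a\sqrt{\bar v},v_2).
\]
By the Neyman--Pearson lemma this is at most $\Phi(d-z_\alpha)$, where
\[
d^2=\beta^2v_T+\frac{(a\sqrt{\bar v}-\beta c_1)^2}{v_2}=\frac{a^2v_1}{\bar v}+\frac{a^2v_2}{\bar v}+O(\varepsilon)=a^2+O(\varepsilon).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $\sigma$ from \eqref{eq:schedule}.
The argument for \eqref{eq:conc}, applied to the Gaussian marginal law of $y$, shows that $\Gamma_\sigma(y)$ has standard deviation $O(\sqrt N/\sigma)=o(N)$ under $\pr_\pi$.
So the same holds for $V_\sigma=\E[\Gamma_\sigma(y)\mid\theta]$.
By \eqref{eq:Sclose}, its mean is $\bar V+o(N)$.
Hence, by Markov's inequality, there are sets $\Theta_N$ with $\pi(\Theta_N)\to1$ on which $V_\sigma/\bar V\to1$ uniformly, $\|\theta-\theta^0\|\le2\tau\sqrt N$, and $\pr_\theta[G(y)\ne H(y)]\le LN^{-1/(2L)}$.
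Every sequence $\theta\in\Theta_N$ satisfies the hypotheses of Theorem~\ref{thm:exact}, with a larger constant in place of $L$.
Therefore $\pr_\theta[W-b(y,\alpha)\le2a\sqrt{\bar V}]\to\Phi(a-z_\alpha)$ uniformly on $\Theta_N$.
Integrating against $\pi$ gives the claim.
\end{proof}

\paragraph{Supporting lemma.}

\begin{lemma}\label{lem:score}
Under the hypotheses of Theorem~\ref{thm:optimal}, for each $\varepsilon>0$ there are tame fields $g$ and $\bar g$ on $\R^N$ such that $f:=\delta(g)(\zeta)/\sqrt N$ satisfies
\[
\E[f\mid y]=\delta(\bar g)(x)/\sqrt N\qquad\text{and}\qquad\limsup_{N\to\infty}\Ltwo{\E[f\mid y]-Z_1}<\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $h=\sum_kh_k$ be the Hermite expansion of $h$ by degree.
Then $\sum_k(1+k)\Ltwo{h_k}^2=\Ltwo h^2+\Ltwo{\nabla h}^2=O(N)$.
We first show that
\begin{equation}\label{eq:tail}
\lim_{k_0\to\infty}\limsup_{N\to\infty}\ N^{-1}\sum_{k>k_0}(1+k)\Ltwo{h_k}^2=0 .
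\end{equation}
By Condition S, Jensen's inequality and a diagonal argument, we can make $\limsup N^{-1}\E_\pi\|\nabla H_\sigma(y)-\nabla H(y)\|_F^2$ as small as we like with a suitable fixed $\sigma>0$.
By \eqref{eq:smooth}, each of the $N$ partial derivatives of $x\mapsto\nabla H_\sigma(\theta^0+\lambda x)$ has Frobenius norm at most $\lambda L/\sigma$.
So the part of this matrix function of degree at least $k_0$ has squared $L^2$ norm at most $N\lambda^2L^2/(\sigma^2k_0)$.
The corresponding part of $\nabla h=\lambda\nabla H(y)$ has squared norm $\sum_{k>k_0}k\Ltwo{h_k}^2$.
The triangle inequality now gives \eqref{eq:tail}.

Let $P$ be the Ornstein--Uhlenbeck operator $P\psi(x):=\E[\psi(\zeta)\mid x]$, which multiplies the component of degree $k$ by $r^k$.
Since $\delta$ raises the degree by one, $P\delta(g)=\delta(rPg)$.
For an integer $n\ge1$, set
\[
g:=\frac1{r\lambda}\sum_{j=0}^{n-1}(I-P^2)^jPh,\qquad
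\bar g:=rPg=\frac1\lambda\big\{h-(I-P^2)^nh\big\}.
\]
Both are fixed linear combinations of the fields $P^jh$ with $j\ge1$.
We have $P^jh(x)=H_{\sigma_j}(\theta^0+\lambda r^jx)$ with $\sigma_j=\lambda\sqrt{1-r^{2j}}$, so these fields are tame by \eqref{eq:smooth}.
Finally, \eqref{eq:stein2} gives
\[
\Ltwo{\E[f\mid y]-Z_1}^2\le\frac1{\lambda^2N}\sum_k(1+k)(1-r^{2k})^{2n}\Ltwo{h_k}^2 .
\]
By \eqref{eq:tail}, the limit superior of the right side tends to zero as $n\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}

Write $H$ for the map in question and $y'=y+\sigma\xi$, with $\sigma\le1$.
Constants may depend on the bounds in the statement, but not on $N$ or $\theta$.
In each case $H$ is continuous and piecewise smooth, and the Jacobian described below has bounded operator norm, which gives the Lipschitz property.

(a) The Jacobian is a product of a bounded number of matrices with bounded operator norms.
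Each factor is either constant or a diagonal matrix whose diagonal is a $C$-Lipschitz function of $y$.
So $\|\nabla H(y')-\nabla H(y)\|_F\le C\|y'-y\|$, which has mean square at most $C\sigma^2N$.

(b) Here $H(y)=\psi(\|y\|)y$ with $\psi(u)=(1-(N-2)/u^2)_+$.
The Jacobian is $\psi(\|y\|)I$ plus a matrix of rank at most one and bounded norm, and $\psi$ is $C/\sqrt N$-Lipschitz.
So $\|\nabla H(y')-\nabla H(y)\|_F\le C\|y'-y\|+C$.

(c) In the given basis the Jacobian is diagonal with entries $0$ and $1$.
An entry changes only when the corresponding coordinate crosses a threshold, which has probability at most $C\sigma$.

(d) The map $\hat\beta$ is continuous and piecewise affine.
On the interior of a piece with active set $\mathcal A$, put $B:=(X_{\mathcal A}X_{\mathcal A}^\top+\lambda_2I)^{-1}$.
The optimality conditions give $\nabla\hat\beta_{\mathcal A}=X_{\mathcal A}^\top B$ and $\nabla H=I-\lambda_2B$.
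So $\nabla H(y')-\nabla H(y)$ has operator norm at most one, and its rank is at most the number of variables that are active at exactly one of $y$ and $y'$.
It suffices to show that the expected number of such variables is at most $CN\sqrt\sigma$.

Let $X_j$ be the $j$th column, and put $r_j:=\hat\beta_j+X_j^\top(y-X\hat\beta)$.
Variable $j$ is active if and only if $|r_j|>\lambda_1$, and the vector $(r_j)_j$ is a $C$-Lipschitz function of $y$.
The derivative of $r_j$ in the direction $X_j$ is $\lambda_2X_j^\top BX_j$ when $j$ is inactive, and $(1+\lambda_2)X_j^\top BX_j$ when $j$ is active.
Both are bounded below by a positive constant.
Conditioning on the component of $y$ orthogonal to $X_j$ then shows that $r_j(y)$ has a density bounded by $C$.
If variable $j$ changes status, then either $|r_j(y)|$ is within $\sqrt\sigma$ of $\lambda_1$, or $|r_j(y')-r_j(y)|>\sqrt\sigma$.
The expected number of variables of the first kind is at most $CN\sqrt\sigma$.
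The expected number of the second kind is at most $C\,\E\|y'-y\|^2/\sigma=CN\sigma$.
\qed

\end{document}
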